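# Near-Optimal Learning of Weakly Revealing POMDPs without Ergodicity in the Average-Reward Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in average-reward Partially Observable Markov Decision Processes with an $\alpha$-weakly revealing observation model. Existing $\widetilde{\mathcal O}(\sqrt T)$ guarantees require ergodic dynamics, typically through a positive lower bound on every transition probability. We replace this requirement with a bound $H$ on the span of the optimal bias. We introduce the Predictive Residual (PR) estimation procedure and the optimistic PR-UCRL algorithm. With a known observation model, $S$ states and $A$ actions, its regret against the optimal policy is
$$\widetilde{\mathcal O}\Big(\Big(\frac H\alpha+\frac{\sqrt{SH}}{\alpha^2}\Big)S^2\sqrt{AT}\Big).$$
The same dependence on $H$, $\alpha$ and $T$ holds when the observation model is unknown. We also prove a lower bound of order $(H/\alpha+\sqrt H/\alpha^2)\sqrt{AT}/\log T$ on instances with $\mathcal O(\log T)$ states, so both terms are necessary. The analysis rests on a sharp contraction inequality for the Bayes filter, which implies that optimal values are log-Lipschitz in the belief.

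## 1 Introduction

In Reinforcement Learning, an agent has to collect reward from an environment while learning how that environment behaves. When the state is visible, the average-reward problem is well understood. A bound $H$ on the span of the optimal bias suffices, and the minimax regret is of order $\sqrt{HSAT}$ up to logarithms (Zhang and Ji 2019; Boone and Zhang 2024).

Much more is usually assumed in Partially Observable MDPs (POMDPs). Russo, Metelli, and Restelli (2024) obtain $\widetilde{\mathcal O}(\sqrt T)$ regret under four conditions:

1. the observation model is $\alpha$-weakly revealing;
2. the observation model is known;
3. the benchmark policy plays each action with probability at least $\iota>0$;
4. every transition probability is at least $\epsilon>0$.

The same authors later removed the third condition (2025a) and then, still under ergodicity assumptions, the second (2025b). The fourth condition excludes any system in which some state cannot follow another in one step, such as a queue or a navigation task.

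This paper keeps the first condition and asks only for a bounded optimal bias span.

**Contributions.**

- We give confidence regions that need neither mixing nor coverage of the states, and that use the samples of all past policies (Lemma 5.1).
- We prove $\widetilde{\mathcal O}(\sqrt T)$ regret against the optimal policy, with polynomial dependence on all parameters, for known and unknown observation models (Theorem 6.2). To our knowledge, this is the first such guarantee under a span condition alone. When transitions are bounded below, the dependence on $\alpha$ improves from the earlier $\alpha^{-2}$ to $\alpha^{-1}$ (Corollary 6.3).
- We prove a lower bound that matches our known-model guarantee in $H$, $\alpha$, $A$ and $T$ up to logarithms (Theorem 7.1). In particular, the regret is linear in the span, unlike in MDPs.

## 2 Related Works

Without conditions on the observations, learning a POMDP can take exponentially many samples (Krishnamurthy, Agarwal, and Langford 2016).

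**Episodic Setting.** Jin et al. (2020) and Liu et al. (2022) learn weakly revealing POMDPs by combining optimism with errors measured through observable operators. Chen, Bai, and Mei (2023) sharpen this analysis. Our residual is a single-trajectory version of these errors. Chen et al. (2023) prove lower bounds using combination locks that emit weak signals, and our hard instance borrows this device. All these results rely on resets and are polynomial in the episode length.

**Average-Reward Setting.** Azizzadenesheli, Lazaric, and Anandkumar (2016) obtain $\widetilde{\mathcal O}(\sqrt T)$ regret against memoryless policies. Against the optimal policy, Xiong et al. (2022) obtain $\widetilde{\mathcal O}(T^{2/3})$ with positive transitions. Jafarnia-Jahromi, Jain, and Nayyar (2022) obtain the same Bayesian rate under consistency assumptions. The closest works are the three papers of Russo, Metelli, and Restelli (2024, 2025a, 2025b). They recover the parameters and then convert parameter errors into belief errors. We keep their idea of applying the pseudo-inverse of the observation model to consecutive observations, but we do not recover the parameters. Zhang et al. (2026) derive parameter recovery from two-step predictive errors along one trajectory, under an ergodic behavior policy. Appendix A gives a comparison.

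**Filter Stability.** Golowich, Moitra, and Rohatgi (2022) show that the filter of a $\gamma$-observable POMDP forgets its initialization to accuracy $\eta$. Up to factors logarithmic in the size of the model, this takes $\gamma^{-4}\log(1/\eta)$ or $\gamma^{-2}\log^2(1/\eta)$ steps. Our Lemma E.1 gives $\gamma^{-2}\log(1/\eta)$. Like Atar and Zeitouni (1997), we track the exterior product of two unnormalized filters.

## 3 Preliminaries

**Partially Observable MDP.** A POMDP is a tuple $\mathcal Q=(\mathcal S,\mathcal A,\mathcal O,\mathbb T,\mathbb O,\nu,r)$ with $S$ states, $A$ actions and $O$ observations. The first state is $s_1\sim\nu$. At step $t$ the agent picks $a_t$, sees $o_t\sim\mathbb O_{a_t}(\cdot|s_t)$ and earns $r(o_t)\in[0,1]$. The hidden state then moves to $s_{t+1}\sim\mathbb T_{a_t}(\cdot|s_t)$.

We treat $\mathbb T_a\in\mathbb R^{S\times S}$ and $\mathbb O_a\in\mathbb R^{O\times S}$ as column-stochastic matrices and set $B_{a,o}=\mathbb T_a\operatorname{diag}(\mathbb O_a(o|\cdot))$. For every $x\in\mathbb R^S$,
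$$\sum_o\|B_{a,o}x\|_1\le\|x\|_1.\tag{1}$$

**Belief MDP.** The belief $b_t\in\Delta(\mathcal S)$ is the law of $s_t$ given the history before step $t$. The Bellman operator is
$$(\mathcal Lv)(b)=\max_a\sum_o(\mathbb O_ab)(o)\Big[r(o)+v\Big(\frac{B_{a,o}b}{\|B_{a,o}b\|_1}\Big)\Big].$$
The function $V_m=\mathcal L^m0$ is the optimal $m$-step value over all history-dependent policies. It is convex, since the value of each policy is linear in $b$. The average-reward Bellman equation for the gain $\rho^*$ and the bias $v$ is
$$\rho^*+v=\mathcal Lv.\tag{2}$$

## 4 Problem Formulation

The agent knows $r$, but not $\mathbb T$ or $\nu$. In **case K** it knows $\mathbb O$, and in **case U** it does not.

**Assumption 1 (Bounded Span).** There are $H\ge1$ and $\rho^*$ such that $|V_m(b)-m\rho^*|\le H$ for all $m$ and $b$.

The number $\rho^*\in[0,1]$ is then the optimal average reward. Appendix C proves the following relations with the usual conditions.

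**Proposition 4.1.** *(i) If (2) has a solution with $\operatorname{span}(v)\le H$, then Assumption 1 holds. Conversely, Assumption 1 yields a solution with span at most $3H$.*

*(ii) If all transition probabilities are at least $\epsilon$, then Assumption 1 holds with $H=1/\epsilon$.*

Assumption 1 allows zero transition probabilities, periodicity and singular transition matrices. It says nothing about how suboptimal policies mix.

**Assumption 2 ($\alpha$-weakly Revealing Condition).** For every action, $\sigma_S(\mathbb O_a)\ge\alpha>0$.

This forces $S\le O$ and $\alpha\le1$. We write
$$\gamma=\alpha/\sqrt S,\qquad\Lambda=H+\sqrt H/\gamma.$$
Comparing the $\ell_1$ and $\ell_2$ norms gives, for all $x$ and $y$,
$$\|\mathbb O_a^\dagger y\|_1\le\|y\|_1/\gamma,\qquad\|\mathbb O_ax\|_1\ge\gamma\|x\|_1.\tag{3}$$

**Learning Objective.** The regret is $\mathcal R_T=T\rho^*-\sum_{t=1}^Tr(o_t)$. The agent is given $H$, $\alpha$ and $T$. As in the earlier works, optimization over models and policies is left to an oracle.

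Let $\Theta$ be the set of models $\theta=(\mathbb T^\theta,\mathbb O^\theta)$ that satisfy both assumptions with these values of $H$ and $\alpha$. In case K we also require $\mathbb O^\theta=\mathbb O$. The optimal gain of $\theta$ is $\rho_\theta$, and the true model is $\theta^*$. All our upper bounds remain valid for any subset of $\Theta$ containing $\theta^*$.

## 5 PR Estimation Procedure

Without ergodicity some states may never be visited, so the parameters cannot be recovered. We instead test whether a model explains two consecutive observations at the beliefs actually encountered.

Fix $\delta\in(0,1)$ and define:

| | $d$ | $\Gamma$ | $\ell$ |
|---|---|---|---|
| Case K | $SA$ | $S^{3/2}A^{1/2}$ | $\log(eSAT/\delta)$ |
| Case U | $SA(1+AO)$ | $SA^{3/2}O$ | $\log(eSAOT/\delta)$ |

Time is cut into episodes of length $n=\lceil\sqrt{T/d}\rceil$, the last possibly shorter. The environment is never reset, and the agent is deterministic. Let $k(t)$ be the episode containing $t$. Let $\mathcal I$ be the set of steps that are not last in their episode, and let $\mathcal I_k=\{t\in\mathcal I:k(t)<k\}$.

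For $t\in\mathcal I$, let $a^o_{t+1}$ be the action the agent would take next if $o_t=o$. Given the past, $o_t$ has law $p_t=\mathbb O_{a_t}b_t$, and $(o_t,o_{t+1})$ has law $q_t$, where
$$q_t(o,\cdot)=\mathbb O_{a^o_{t+1}}B_{a_t,o}b_t.\tag{4}$$

For $q\in\mathbb R^{O\times O}$, put $p=\sum_{o'}q(\cdot,o')$ and $x=(\mathbb O^\theta_{a_t})^\dagger p$. The *predictive residual* is
$$\mathcal E_t(\theta,q)=\|\mathbb O^\theta_{a_t}x-p\|_1+\sum_o\big\|B^\theta_{a_t,o}x-(\mathbb O^\theta_{a^o_{t+1}})^\dagger q(o,\cdot)\big\|_1.$$
It is a seminorm in $q$. By (1), (3) and (4),
$$\mathcal E_t(\theta,q)\le4\|q\|_1/\gamma,\qquad\mathcal E_t(\theta^*,q_t)=0.\tag{5}$$

### 5.1 Confidence Regions and Theoretical Guarantees

We estimate $q_t$ and $b_t$ with a Bayesian mixture. Let $\mathcal N$ be the finite set of POMDPs whose initial and transition probabilities are multiples of $1/(2ST)$. Their observation model is $\mathbb O$ in case K, and has entries that are multiples of $1/(2OT)$ in case U. They need not satisfy our assumptions.

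Under the uniform prior on $\mathcal N$, let $\widehat q_t$ and $\widehat b_t$ be the conditional laws of $(o_t,o_{t+1})$ and of $s_t$ given the history before $t$. Set $\beta=8\log(4|\mathcal N|)+16\log(1/\delta)$.

**Case U.** The confidence region is
$$\mathcal C_k=\Big\{\theta\in\Theta:\sum_{t\in\mathcal I_k}\mathcal E_t(\theta,\widehat q_t)^2\le16\beta/\gamma^2\Big\}.\tag{6}$$

**Case K.** Here we test each action separately, with $\widehat b_t$ as an instrumental variable. This gives the optimal dependence on $A$. Let $y_t=\mathbb O_{a_t}^\dagger e_{o_t}$. For a column-stochastic $S\times S$ matrix $M$, let
$$R_t(M)=y_{t+1}e_{o_t}^\top-M\operatorname{diag}(y_t)\mathbb O_{a_t}^\top\in\mathbb R^{S\times O}.$$

The space $\mathcal V_a=\{Y\mathbb O_a^\top:Y\in\mathbb R^{S\times S}\}$ has dimension $S^2$. Its unit sphere in the entrywise $\ell_1$ norm therefore has a $1/2$-net of size at most $5^{S^2}$. Let $\mathcal U_a$ be the set of entrywise sign matrices of the points of this net. Then
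$$\|X\|_1\le2\max_{U\in\mathcal U_a}\langle U,X\rangle\qquad\text{for all }X\in\mathcal V_a.\tag{7}$$

Let $\mathcal I_{k,a}=\{t\in\mathcal I_k:a_t=a\}$ and $G_{k,a}=I+\sum_{t\in\mathcal I_{k,a}}\widehat b_t\widehat b_t^\top$. The confidence region is
$$\mathcal C_k=\Big\{\theta\in\Theta:\Big\|\sum_{t\in\mathcal I_{k,a}}\langle U,R_t(\mathbb T^\theta_a)\rangle\,\widehat b_t\Big\|_{G_{k,a}^{-1}}\le\varrho\ \text{ for all }a\text{ and }U\in\mathcal U_a\Big\},\tag{8}$$
where $\varrho=\frac8\gamma\sqrt{S\log(1+T)+2\log(2A5^{S^2}S^S/\delta)}$.

**Lemma 5.1.** *Let $T\ge d$. With probability at least $1-3\delta$, we have $\theta^*\in\mathcal C_k$ for every $k$, and every choice of $\theta_k\in\mathcal C_k$ satisfies*
$$\sum_{t\in\mathcal I}\mathcal E_t(\theta_{k(t)},q_t)\le C\,\Gamma\ell\sqrt T/\gamma.$$

Here and below, $C$ denotes an absolute constant. The proof is in Appendix D.1.

**Remark (Dependency on the Parameters).** No mixing time or minimum visitation probability appears in the bound. In case K, neither does the number of observations.

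## 6 PR-UCRL Algorithm

The algorithm is optimistic over models of bounded span, as in Bartlett and Tewari (2009). Before planning, it slightly smooths the selected model.

> **Algorithm 1: PR-UCRL**
>
> For each episode $k=1,2,\dots$:
>
> 1. Build $\mathcal C_k$ from (8) in case K, or from (6) in case U.
> 2. By a fixed rule, pick $\theta_k\in\mathcal C_k$ with $\rho_{\theta_k}\ge\sup_{\theta\in\mathcal C_k}\rho_\theta-1/T$. If $\mathcal C_k$ is empty, pick any model in $\Theta$.
> 3. Form the smoothed model $\bar\theta_k$ by replacing each $\mathbb T_a^{\theta_k}$ with $(1-T^{-2})\mathbb T_a^{\theta_k}+T^{-2}\mathbf 1\mathbf 1^\top/S$.
> 4. During the episode, play the deterministic $n$-step optimal policy of $\bar\theta_k$ given by backward induction from the uniform belief. Update the belief with $\bar\theta_k$, and make it uniform after any observation that is impossible under $\bar\theta_k$.

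For a history $h$ within episode $k$, let $w_h(s)$ be the expected sum of $r-\rho_{\theta_k}$ over the remaining $n-|h|$ steps. The expectation is under $\bar\theta_k$, when the policy continues after $h$ and the hidden state is $s$. These are the centered value vectors of Smallwood and Sondik (1973).

The span bound controls the average of $w_h$ under the planner's belief. It does not directly control $w_h(s)$ at states the planner considers unlikely, which is where a wrong model can be costly. The next lemma supplies that control and replaces the minimum transition assumption.

**Lemma 6.1.** *For every episode and every $h$, we have $\|w_h\|_\infty\le302\,\Lambda\log(eST^2)$. If all transition probabilities of $\theta_k$ are at least $\epsilon$, then also $\|w_h\|_\infty\le4H/\epsilon$.*

**Theorem 6.2.** *Under Assumptions 1 and 2, with probability at least $1-4\delta$, PR-UCRL satisfies*
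$$\mathcal R_T\le C\Big(\frac H\alpha+\frac{\sqrt{SH}}{\alpha^2}\Big)S^2\sqrt{AT}\;\ell^2\qquad\text{in case K},$$
$$\mathcal R_T\le C\Big(\frac H\alpha+\frac{\sqrt{SH}}{\alpha^2}\Big)(SA)^{3/2}O\sqrt T\;\ell^2\qquad\text{in case U}.$$

**Corollary 6.3.** *In case K, let Assumption 2 hold and let all transition probabilities be at least $\epsilon$. Run PR-UCRL with $H=1/\epsilon$, restricting $\Theta$ to models with this property. With probability at least $1-4\delta$,*
$$\mathcal R_T\le C\,\frac{S^2\sqrt{AT}}{\epsilon\,\alpha\max\{\epsilon,\alpha\}}\;\ell^2.$$

The proofs are in Appendices D.2 and D.3.

## 7 Lower Bound

**Theorem 7.1.** *There are absolute constants $c,C_0>0$ with the following property. Suppose that*
$$A\ge2,\qquad H\ge C_0\log T,\qquad\alpha^{-2}\ge C_0\log T,\qquad T\ge C_0AH^2\alpha^{-14}.$$
*For every algorithm, possibly randomized and given $\mathbb O$, there is a POMDP with $A$ actions and $S,O=\mathcal O(\log T)$ that satisfies Assumptions 1 and 2 and on which*
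$$\mathbb E\,\mathcal R_T\ge c\Big(\frac H\alpha+\frac{\sqrt H}{\alpha^2}\Big)\frac{\sqrt{AT}}{\log T}.$$

Theorem 6.2 with $\delta=1/T$ matches this bound in case K, up to powers of $\log T$. In case U it matches in $H$, $\alpha$ and $T$. The hypotheses can be met whenever $H$ and $\alpha^{-2}$ exceed a large enough multiple of $\log(AH/\alpha)$.

In the hard instance, rare hidden faults occur and are cured by an unknown sequence of actions. A cure earns a reward of order $H$. An uncured fault can cost order $\sqrt H/\alpha$ before it disappears. Cheap insurance against faults keeps the span below $H$, but faults are too hard to detect for the insurance to be useful. The proof is in Appendix D.4.

## 8 Conclusions and Future Works

A bounded optimal bias span suffices for $\widetilde{\mathcal O}(\sqrt T)$ regret in weakly revealing POMDPs. Up to logarithms and polynomial factors in the size of the model, the worst-case coefficient of $\sqrt T$ is $H/\alpha+\sqrt H/\alpha^2$. Two directions remain open.

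**Size of the Model.** Our bounds do not determine the optimal power of $S$, nor the powers of $A$ and $O$ in case U.

**Prior Knowledge and Computation.** PR-UCRL needs $H$ and $\alpha$ as inputs, and it is not computationally efficient.

---

## A Comparison with Related Works

| | Observation model | Condition on the dynamics | Benchmark | Rate |
|---|---|---|---|---|
| Xiong et al. (2022) | unknown | entries $\ge\epsilon$, invertible | optimal policy | $T^{2/3}$ |
| Russo et al. (2024) | known | entries $\ge\epsilon$ | action probabilities $\ge\iota$ | $\sqrt T$ |
| Russo et al. (2025a) | known | entries $\ge\epsilon$ | optimal policy | $\sqrt T$ |
| Russo et al. (2025b) | unknown | ergodicity | optimal policy | $\sqrt T$ |
| **PR-UCRL** | known or unknown | bounded optimal span | optimal policy | $\sqrt T$ |

**Russo et al. (2024)** bound the regret by a multiple of $S(2+D)\alpha^{-2}(\epsilon\iota)^{-3/2}\sqrt{T\log(T/\delta)}$, where $D$ is of order $\epsilon^{-3}$ and $\iota\le1/A$. Their coefficient is thus at least of order $SA^{3/2}\epsilon^{-9/2}\alpha^{-2}$. Since $S\le1/\epsilon$, the coefficient in Corollary 6.3 is at most $SA^{1/2}\epsilon^{-3}\alpha^{-1}$, against a stronger benchmark. Our logarithmic factor is larger.

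**Russo et al. (2025a)** use the same benchmark as we do. Their estimation error scales with $\alpha^{-2}$ and with the inverse of the smallest state occupancy. Their belief error analysis also requires $\epsilon>0$.

## B Notation

We write $\mathbb E_t$ for expectation given the history before step $t$. For matrices, $\|\cdot\|_1$ and $\langle\cdot,\cdot\rangle$ are entrywise. We set $\|x\|_G^2=x^\top Gx$ and $\mathrm{TV}(b,b')=\frac12\|b-b'\|_1$. The vectors $e_i$ form the standard basis, and $\lesssim$ and $\asymp$ hide absolute constants. Symbols introduced inside a proof are local to it.

## C Proof of Proposition 4.1

Both arguments are standard. The operator $\mathcal L$ is monotone and commutes with adding constants.

(i) Apply $\mathcal L^m$ to $v-\sup v\le0\le v-\inf v$. This gives $v-\sup v\le V_m-m\rho^*\le v-\inf v$.

For the converse, let $v_0=\limsup_m(V_m-m\rho^*)$, which takes values in $[-H,H]$. The number $(\mathcal Lv)(b)$ is a continuous monotone function of finitely many values of $v$, so $\rho^*+v_0\le\mathcal Lv_0$. Hence $\mathcal L^jv_0-j\rho^*$ is nondecreasing in $j$. It is at most $V_j+H-j\rho^*\le2H$. Its limit solves (2) and takes values in $[-H,2H]$.

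(ii) Let $b^-$ minimize $V_{m-1}$. Every updated belief $b'$ has entries at least $\epsilon$, so $b'=\epsilon b^-+(1-\epsilon)b''$ for some belief $b''$. By convexity,
$$V_{m-1}(b')\le\min V_{m-1}+(1-\epsilon)\operatorname{span}(V_{m-1}).$$
Thus $\operatorname{span}(V_m)\le1+(1-\epsilon)\operatorname{span}(V_{m-1})$, and all the spans are at most $1/\epsilon$.

The sequence $\max V_m$ is subadditive and $\min V_m$ is superadditive. By Fekete's lemma they have a common growth rate $\rho^*$, and $\min V_m\le m\rho^*\le\max V_m$. ∎

## D Proof of Main Lemmas and Theorems

These proofs use Appendices E and F, which do not depend on the present one.

### D.1 Proof of Lemma 5.1

We work on the event of Lemma F.1, on which $\sum_{t\in\mathcal I}\|q_t-\widehat q_t\|_1^2\le\beta$. Counting grid points gives $\beta\lesssim S^2A\ell$ in case K and $\beta\lesssim SAO\ell$ in case U. Since $T\ge d$, we have $nd\le2\sqrt{dT}$.

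**Case U.** By (5), $\theta^*\in\mathcal C_k$. By (5) and the triangle inequality, every $\theta\in\mathcal C_k$ satisfies
$$\sum_{t\in\mathcal I_k}\mathcal E_t(\theta,q_t)^2\le64\beta/\gamma^2.\tag{9}$$

Let $\mathcal J=\mathcal A\cup(\mathcal A\times\mathcal O\times\mathcal A)$, so that $d=S|\mathcal J|$. Define
$$M_a^\theta=\big(\mathbb O_a^\theta(\mathbb O_a^\theta)^\dagger-I\big)\mathbb O_a,\qquad M^\theta_{a,o,a'}=B^\theta_{a,o}(\mathbb O^\theta_a)^\dagger\mathbb O_a-(\mathbb O^\theta_{a'})^\dagger\mathbb O_{a'}B_{a,o}.$$
Each column of these matrices has $\ell_1$ norm at most $2/\gamma$.

For $t\in\mathcal I$, let $\phi_t\in(\mathbb R^S)^{\mathcal J}$ have component $d\,b_t$ at the index $a_t$ and at each index $(a_t,o,a^o_{t+1})$, and zero elsewhere. Set $\phi_t=0$ for $t\notin\mathcal I$. Then $\|\phi_t\|_2\le d^2$. By (4), $\mathcal E_t(\theta,q_t)=N_\theta(\phi_t)$ for the seminorm
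$$N_\theta(\phi)=d^{-1}\sum_{j\in\mathcal J}\|M_j^\theta\phi^{(j)}\|_1,$$
which satisfies $\sum_{i\le d}N_\theta(e_i)^2\le4/\gamma^2$.

Let $G_k=I+\sum_{t\in\mathcal I_k}\phi_t\phi_t^\top$. Every $\phi$ can be written as
$$\phi=\sum_i(e_i^\top G_k^{-1}\phi)\,e_i+\sum_{t\in\mathcal I_k}(\phi_t^\top G_k^{-1}\phi)\,\phi_t,$$
and the squares of these coefficients sum to $\|\phi\|^2_{G_k^{-1}}$. Cauchy–Schwarz and (9) give
$$N_{\theta_k}(\phi)\le\gamma^{-1}\sqrt{4+64\beta}\,\|\phi\|_{G_k^{-1}}.$$

Now apply Lemma F.3. In bad episodes we bound each residual by $4/\gamma$, and in the others we use Cauchy–Schwarz. The total is
$$\lesssim\gamma^{-1}\big(nd\,\ell+\sqrt{\beta dT\ell}\big)\lesssim\Gamma\ell\sqrt T/\gamma.$$

**Case K.** The first marginal of $\widehat q_t$ is $\mathbb O_{a_t}\widehat b_t$. Put $\beta_a=\sum_{t\in\mathcal I:a_t=a}\|b_t-\widehat b_t\|_1^2$. By (3), $\sum_a\beta_a\le\beta/\gamma^2$.

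Let $F_{a,M}(x)=(\mathbb T_a-M)\operatorname{diag}(x)\mathbb O_a^\top$. This matrix lies in $\mathcal V_a$, and $\|F_{a,M}(x)\|_1\le2\|x\|_1$. We have $\mathbb E_ty_t=b_t$, and (4) gives $\mathbb E_t[y_{t+1}\mathbf 1\{o_t=o\}]=B_{a_t,o}b_t$. Therefore
$$\mathbb E_tR_t(M)=F_{a_t,M}(b_t),\qquad\mathcal E_t(\theta,q_t)=\big\|F_{a_t,\mathbb T^\theta_{a_t}}(b_t)\big\|_1\le2.$$

Fix $a$, $U\in\mathcal U_a$ and $M$. Let $Y_t=\langle U,R_t(M)\rangle$ if $t\in\mathcal I$ and $a_t=a$, and let $Y_t=0$ otherwise. Then $|Y_t|\le2/\gamma$, and
$$Y_t-\mathbb E_tY_t=(\mathbb E_{t+1}Y_t-\mathbb E_tY_t)+(Y_t-\mathbb E_{t+1}Y_t).$$
The two terms are martingale differences bounded by $4/\gamma$, for the filtrations $\sigma(o_{1:t})$ and $\sigma(o_{1:t+1})$ respectively. The vector $\widehat b_t\mathbf 1\{t\in\mathcal I,a_t=a\}$ is predictable for both.

Apply Lemma F.2 to each term, with a union bound over $a$, $U$ and the $S^S$ column-stochastic matrices with entries in $\{0,1\}$. With probability at least $1-\delta$, for all $k$,
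$$\Big\|\sum_{t\in\mathcal I_{k,a}}\langle U,R_t(M)-F_{a,M}(b_t)\rangle\,\widehat b_t\Big\|_{G_{k,a}^{-1}}\le\varrho.\tag{10}$$
The left side is convex in $M$, so (10) holds for every column-stochastic $M$. Taking $M=\mathbb T_a$ shows that $\theta^*\in\mathcal C_k$.

Now take $\theta\in\mathcal C_k$, $M=\mathbb T_a^\theta$ and $G=G_{k,a}$. Write $\langle U,F_{a,M}(x)\rangle=g^\top x$, where $\|g\|_\infty\le2$. With sums over $\mathcal I_{k,a}$,
$$Gg=g+\sum_t(g^\top b_t)\,\widehat b_t+\sum_tg^\top(\widehat b_t-b_t)\,\widehat b_t.$$
In the $G^{-1}$ norm, the first term is at most $2\sqrt S$. The second is at most $2\varrho$ by (8) and (10). The third is at most $2\sqrt{\beta_a}$, because $\|\sum_tc_t\widehat b_t\|_{G^{-1}}\le\|c\|_2$ for all coefficients $c$. Since $\|g\|_G=\|Gg\|_{G^{-1}}$, inequality (7) gives
$$\|F_{a,M}(b_t)\|_1\le2\|b_t-\widehat b_t\|_1+4\big(\sqrt S+\varrho+\sqrt{\beta_a}\big)\|\widehat b_t\|_{G^{-1}}.$$

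Apply Lemma F.3 in dimension $S$ to each action. At most $SA\log_2(1+T)$ episodes are bad for some action. If action $a$ is played $T_a$ times, the total residual is
$$\lesssim nSA\ell+\frac{\sqrt{\beta T}}\gamma+\sum_a\big(\varrho+\sqrt{\beta_a}\big)\sqrt{ST_a\ell}\ \lesssim\ \ell\sqrt{SAT}+\sqrt{ST\ell}\,\sqrt{A\varrho^2+\beta/\gamma^2}.$$
Since $\varrho\lesssim S\sqrt\ell/\gamma$, this is $\lesssim\Gamma\ell\sqrt T/\gamma$. ∎

### D.2 Proof of Lemma 6.1

Under any policy, $m$-step trajectories of $\theta_k$ and $\bar\theta_k$ can be coupled to differ with probability at most $m/T^2$. Their optimal values thus differ by at most $1$ for $m\le T$. Hence $\bar U_m=V_m^{\bar\theta_k}-m\rho_{\theta_k}$ satisfies $|\bar U_m|\le2H$ for $m\le T$, and Lemma E.2 applies to $\bar\theta_k$ with $2H$ in place of $H$.

Let $c_h$ be the planner's belief after $h$, and let $m=n-|h|$. Every belief $b$ satisfies $\langle w_h,b\rangle\le\bar U_m(b)$, with equality at $b=c_h$.

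Smoothing makes all entries of $c_h$ at least $\eta=1/(ST^2)$. So $b=c_h+\eta(e_s-e_{s'})$ is a belief for all $s,s'$, and
$$\eta\big(w_h(s)-w_h(s')\big)\le\bar U_m(b)-\bar U_m(c_h)\le300\,\Lambda\eta\log(e/\eta).$$
Together with $|\langle w_h,c_h\rangle|\le2H$, this proves the first claim.

For the second claim, all entries of $c_h$ are at least $\epsilon$. We have $w_h(s)\le\bar U_m(e_s)\le2H$ and $\sum_sc_h(s)(2H-w_h(s))\le4H$. Hence $2H-4H/\epsilon\le w_h(s)\le2H$. ∎

### D.3 Proof of Theorem 6.2 and Corollary 6.3

If $T<d$, then $\mathcal R_T\le T\le\sqrt{dT}$ and the claims are immediate. So assume $T\ge d$. There are then $K\le2\sqrt{dT}$ episodes. Let $W\ge1$ be a deterministic bound on all the norms $\|w_h\|_\infty$.

Consider a step $t$ in an episode with selected model $\theta$. Let $w_t$ be the value vector of the within-episode history before $t$, and put
$$x_t=(\mathbb O^\theta_{a_t})^\dagger p_t,\qquad\psi_t=\langle w_t,x_t\rangle.$$
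Then $\|x_t\|_1\le1/\gamma$ and $|\psi_t|\le W/\gamma$.

For $t\in\mathcal I$, let $w^o_{t+1}$ be the next value vector when $o_t=o$. The policy evaluation recursion in $\bar\theta$ is linear, so it also applies to the signed vector $x_t$:
$$\psi_t=(r-\rho_\theta\mathbf 1)^\top\mathbb O^\theta_{a_t}x_t+\sum_o\langle w^o_{t+1},B^{\bar\theta}_{a_t,o}x_t\rangle.$$
In the true environment,
$$\mathbb E_t[r(o_t)-\rho_\theta+\psi_{t+1}]=(r-\rho_\theta\mathbf 1)^\top p_t+\sum_o\big\langle w^o_{t+1},(\mathbb O^\theta_{a^o_{t+1}})^\dagger q_t(o,\cdot)\big\rangle.$$
Also $\sum_o\|(B^{\bar\theta}_{a_t,o}-B^\theta_{a_t,o})x_t\|_1\le2/(\gamma T^2)$. Subtracting the two identities gives
$$\rho_\theta-r(o_t)\le\psi_{t+1}-\psi_t+D_t+W\Big(\mathcal E_t(\theta,q_t)+\frac2{\gamma T^2}\Big),$$
where $D_t=\mathbb E_t[r(o_t)+\psi_{t+1}]-r(o_t)-\psi_{t+1}$.

The $D_t$ are martingale differences bounded by $3W/\gamma$. By the Azuma–Hoeffding inequality, $\sum_{t\in\mathcal I}D_t\le(3W/\gamma)\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$.

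On the event of Lemma 5.1, we have $\rho^*\le\rho_{\theta_k}+1/T$ for all $k$. The terms $\psi_t$ telescope within each episode, and the last step of an episode costs at most $1$. Therefore
$$\mathcal R_T\le1+K\Big(1+\frac{2W}\gamma\Big)+\frac{3W}\gamma\sqrt{2T\log\frac1\delta}+\frac{2W}{\gamma T}+\frac{CW\Gamma\ell\sqrt T}\gamma\ \lesssim\ \frac{W\Gamma\ell\sqrt T}\gamma.$$
Lemma 6.1 allows $W\lesssim\Lambda\ell$. Substituting $\gamma=\alpha/\sqrt S$ proves the theorem.

In the corollary, Proposition 4.1 justifies $H=1/\epsilon$. Since $S\le1/\epsilon$, we get $\Lambda\le2/(\epsilon\alpha)$. Lemma 6.1 also allows $W=4/\epsilon^2$, and we use the smaller of the two bounds. ∎

### D.4 Proof of Theorem 7.1

Set
$$L=\lceil\log_2T\rceil+4,\qquad N=\lfloor T/L\rfloor,\qquad m=\lceil4N/A\rceil,\qquad\sigma=4\alpha,$$
$$p=\frac LH,\qquad q=12L\sigma^2,\qquad\kappa=\tfrac12\min\{1,\sigma\sqrt H\},\qquad f=\frac1{8\sigma\sqrt{Lm}}.$$
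For large $C_0$, the hypotheses give $N\ge A$. Hence $f\asymp\alpha^{-1}\sqrt{A/T}$ and $Nf\asymp\sqrt{AT}/(\alpha L)$. They also give
$$p\le\tfrac12,\qquad\sigma,q\le1,\qquad f\le\min\Big\{\tfrac13,\ p,\ \frac{q^3}{72L}\Big\},\qquad Nf\ge32.\tag{11}$$

**Step 1: the instances.** We define a POMDP $\mathcal Q_u$ for each password $u\in\mathcal A^{L-1}$. A state has a visible part and a hidden part:

- The visible part consists of a clock $j\in\{1,\dots,L\}$, a reward bit $z$ and an insurance bit $\chi$.
- The hidden part is $(y,x)\in\{00,10,11\}$. The bit $y$ marks a fault, and $x$ marks a cure in progress.

The clock advances cyclically, and each cycle is a *round*. Initially $j=1$ and all bits are $0$. Playing action $1$ at clock $L$ is a *purchase*. The transitions are as follows.

- *Clock $1$.* Draw a fault $F\sim\mathrm{Ber}(f)$. Set $y\leftarrow\max\{y,F\}$ and $x\leftarrow F\,\mathbf 1\{a=u_1\}$.
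- *Clock $1<j<L$.* Set $x\leftarrow x\,\mathbf 1\{a=u_j\}$.
- *Clock $L$.* If $x=1$, set $z\leftarrow1$ and $y\leftarrow0$. Otherwise, with probability $p$, redraw $z$ from $\mathrm{Ber}(\frac12-\kappa y(1-\chi))$. Next set $x\leftarrow0$, and set $\chi\leftarrow1$ if there is a purchase. Finally, with probability $q$, a *reset* sets $y\leftarrow0$ and $\chi\leftarrow0$.

The observation contains the visible part, the purchase indicator, and two independent signs $\xi,\zeta\in\{\pm1\}$ with means $\sigma y$ and $\sigma x$. The reward is $(1+z-\mathbf 1\{\text{purchase}\})/2$. Thus $S=12L$ and $O=32L$, and $\mathbb O$ does not depend on $u$.

*Assumption 2.* Up to zero rows, each $\mathbb O_a$ is block diagonal with identical $4\times3$ blocks $E$. Expanding in the basis $1,\xi,\zeta,\xi\zeta$ gives
$$\|Ev\|_2^2\ge\frac{\sigma^2}4\big[(v_1+v_2+v_3)^2+(v_2+v_3)^2+v_3^2\big]\ge\frac{\sigma^2}{16}\|v\|_2^2=\alpha^2\|v\|_2^2.$$

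*Assumption 1.* Let $z_i$ be the reward bit in round $i$. Start from any state, so that the first round may be incomplete. In each later round, every policy satisfies
$$\mathbb Ez_{i+1}\le f+(1-f)\big((1-p)\mathbb Ez_i+p/2\big).\tag{12}$$

Consider the policy that plays action $1$ until the first round ends, and afterwards always spells $u$ and never purchases. Each of its later rounds starts with $\chi=1$ or $y=0$, and each new fault is cured. So this policy attains equality in (12).

The recursion (12) contracts by a factor at most $1-p$. Its fixed point $\bar z$ satisfies
$$\bar z-\frac12=\frac{f/2}{f+p-fp}\ge\frac f{4p}.\tag{13}$$
With $\rho^*=(1+\bar z)/2$, we obtain $|V_t(b)-t\rho^*|\le L+L/(2p)\le H$ for all $t$ and $b$.

**Step 2: auxiliary environments.** Fix a learner, viewed as a deterministic function of the history and a random seed. Call a round *armed* if it is among the first $m$ rounds whose first action is $u_1$.

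Let $\mathsf P_u$ be the law of the first $N$ rounds after two changes to $\mathcal Q_u$: the bit $x$ can be switched on only in armed rounds, and the transition at clock $L$ always acts as if $x=0$. Let $\mathsf P_0$ be the law when $x$ is never switched on. It does not depend on $u$.

In both environments, $y$ depends only on the faults $F_i$ and the resets, which we define for all $i\ge1$. Write $y_i$ and $\chi_i$ for the values of $y$ and $\chi$ in round $i$ after the fault draw.

We realize the redraws as follows. Draw $Z_i=\emptyset$ with probability $1-p$, and otherwise $Z_i\sim\mathrm{Ber}(\frac12-\kappa y_i)$. When $Z_i\ne\emptyset$, the new $z$ is $Z_i$ if $\chi_i=0$, and a separate fair coin if $\chi_i=1$.

Let $\mathcal X$ collect the seed, the fair coins, the resets, all signs $\xi$ and all $Z_i$. It has the same law under $\mathsf P_u$ and $\mathsf P_0$. Every action is a function of $\mathcal X$ and the earlier signs $\zeta$. Expectations below are under $\mathsf P_u$ unless stated otherwise.

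**Step 3: faults stay hidden in hindsight.** Let $\pi_i$ be the conditional probability of $F_i=1$ given $\mathcal X$, all signs $\zeta$ and all other faults. Let $J_i\ge1$ count the rounds from $i$ up to and including the first one that ends with a reset. It is geometric with parameter $q$, and independent of the seed and the past before round $i$.

Condition on the seed, the fair coins, the resets, the other faults and all signals $(\xi,\zeta,Z)$ before round $i$. These are independent of $F_i$. Let $\mu_1$ and $\mu_0$ be the laws of the remaining signals given $F_i=1$ and $F_i=0$. The conditional mean of $\pi_i^2$ is
$$\sum\frac{f^2\mu_1^2}{f\mu_1+(1-f)\mu_0}\le\frac32f^2\sum\frac{\mu_1^2}{\mu_0}.$$

Generate the signals in time order. Their conditional laws under $\mu_1$ and $\mu_0$ can differ only for the signs $\xi$ and the variables $Z$ of these $J_i$ rounds, and for the signs $\zeta$ of round $i$. Each such sign has $\chi^2$ divergence at most $\sigma^2$. Each such $Z$ has divergence at most $4p\kappa^2\le L\sigma^2$. Hence
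$$\sum\mu_1^2/\mu_0\le e^{3L\sigma^2J_i}=e^{qJ_i/4}.$$
Moreover, $\mathbb Ee^{qJ_i/4}=q/(e^{-q/4}-1+q)\le4/3$. By memorylessness, for every $k\ge0$,
$$\mathbb E\big[\pi_i^2\,\mathbf 1\{J_i>k\}\ \big|\ \text{seed, past before round }i\big]\le2f^2e^{-3qk/4}.\tag{14}$$

**Step 4: the password is not found.** Given $\mathcal X$, the signs $\zeta$ are independent and fair under $\mathsf P_0$. Under $\mathsf P_u$, at a step $t$ of round $i$, the mean of $\zeta_t$ given $(\mathcal X,\zeta_{<t})$ lies between $0$ and
$$\sigma\,\mathbf 1\{i\text{ armed}\}\,\mathbb E[\pi_i\mid\mathcal X,\zeta_{<t}].$$
A sign of mean $s$ has KL divergence at most $s^2$ from a fair sign. For the laws of $(\mathcal X,\zeta)$, the chain rule, Jensen's inequality and (14) with $k=0$ give
$$\mathrm{KL}(\mathsf P_u\|\mathsf P_0)\le2\sigma^2f^2Lm=1/32.$$
By Pinsker's inequality, their total variation distance is at most $1/8$.

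Call a round *critical* if its first $L-1$ actions spell $u$, or if it is the $(m+1)$-th round that starts with $u_1$. Under $\mathsf P_0$ and for uniform $u$, some round is critical with probability at most $N/A^{L-1}+N/(Am)\le3/8$. Fix a password $u$ for which this bound holds.

Let $\tau$ be the first critical round, or $N$ if there is none. Then $\mathsf P_u(\tau=N)\ge1/2$, so $\mathbb E\tau\ge N/2$.

**Step 5: the regret.** Let $I_i$ indicate a purchase in round $i$. The environments $\mathcal Q_u$ and $\mathsf P_u$ can be coupled to agree until a round has become critical. So $\tau$, $(z_i)_{i\le\tau}$ and $(I_i)_{i<\tau}$ have the same joint law in both. After round $\tau$, Assumption 1 bounds the expected regret in $\mathcal Q_u$ below by $-H$. Therefore
$$\mathbb E_{\mathcal Q_u}\mathcal R_T\ge\frac L2\,\mathbb E\sum_{i\le\tau}(\bar z-z_i)-\frac12\,\mathbb E\sum_{i<\tau}I_i-H.\tag{15}$$

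Under $\mathsf P_u$, the conditional mean of $z_{i+1}-z_i$ is $p\big(\frac12-z_i-\kappa y_i(1-\chi_i)\big)$. That of $y_{i+1}-y_i$ is at least $f-2qy_i$. Sum over $i\le\tau$, and use $z_{\tau+1}\ge z_1=0$ and $y_{\tau+1}-y_1\le1$. This gives
$$\mathbb E\sum_{i\le\tau}\Big(\frac12-z_i\Big)\ge\kappa\,\mathbb E\sum_{i\le\tau}y_i(1-\chi_i),\qquad\mathbb E\sum_{i\le\tau}y_i\ge\frac{Nf/2-1}{2q}.\tag{16}$$

It remains to bound the benefit of insurance. Each insured round follows a purchase with no reset in between, so
$$\sum_{i\le\tau}y_i\chi_i\le\sum_{i<\tau}I_i\sum_{k\ge1}y_{i+k}\mathbf 1\{J_i>k\}.$$
Given everything up to the purchase decision in round $i$, the inner sum has mean at most
$$\sum_{k\ge1}(1-q)^k(y_i+kf)\le y_i/q+f/q^2.$$

The variable $I_i\mathbf 1\{i<\tau\}$ is a function of $(\mathcal X,\zeta)$. In the resulting expectation we may therefore replace $y_i$ with $\bar y_i=\mathbb E[y_i\mid\mathcal X,\zeta]$. Since $y_i\le\sum_{0\le k<i}F_{i-k}\mathbf 1\{J_{i-k}>k\}$, the inequalities of Jensen and Minkowski together with (14) give
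$$(\mathbb E\bar y_i^2)^{1/2}\le\sqrt2f\sum_{k\ge0}e^{-3qk/8}\le6f/q.$$
By (11), $L\kappa f/(2q^2)\le1/4$. Using $(s-\frac14)_+\le s^2$, we obtain
$$\frac{L\kappa}2\,\mathbb E\sum_{i\le\tau}y_i\chi_i-\frac12\,\mathbb E\sum_{i<\tau}I_i\le\sum_{i\le N}\mathbb E\Big(\frac{L\kappa\bar y_i}{2q}-\frac14\Big)_+\le\frac{9NL^2\kappa^2f^2}{q^4}\le\frac{NfL\kappa}{16q}.\tag{17}$$

Substitute (13), (16) and (17) into (15), and use $Nf\ge32$:
$$\mathbb E_{\mathcal Q_u}\mathcal R_T\ge\frac{NfH}{16}-H+\frac{L\kappa}q\Big(\frac{Nf}{16}-\frac14\Big)\ge\frac{Nf}{32}\Big(H+\frac\kappa{12\sigma^2}\Big).$$
If $\sigma\sqrt H\le1$, then $\kappa/\sigma^2=\sqrt H/(2\sigma)$. Otherwise $H\ge\sqrt H/\sigma$. In both cases the last bracket is at least a constant times $H+\sqrt H/\alpha$. Since $Nf\asymp\sqrt{AT}/(\alpha L)$, the theorem follows. ∎

## E Useful Results for Belief MDPs

For $x,y\in\mathbb R_+^S$, define
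$$\Phi(x,y)=\|xy^\top-yx^\top\|_1^{1/2}.$$

**Lemma E.1 (Filter Contraction).** *Suppose that $\|\mathbb O_ag\|_1\ge\gamma\|g\|_1$ whenever $\mathbf 1^\top g=0$, where $\gamma\in(0,1]$. Then for all $x,y\in\mathbb R_+^S$,*
$$\sum_o\Phi(B_{a,o}x,B_{a,o}y)\le\sqrt{1-\gamma^2}\;\Phi(x,y).$$

The constant is attained by two static states observed through a binary symmetric channel.

*Proof.* The map $X\mapsto\mathbb T_aX\mathbb T_a^\top$ does not increase the entrywise $\ell_1$ norm. With $M_{ij}=|x_iy_j-x_jy_i|$ and $d_o=\mathbb O_a(o|\cdot)$, we therefore have
$$\Phi(B_{a,o}x,B_{a,o}y)^2\le d_o^\top Md_o.$$
The case $M=0$ is trivial, so we rescale to $\mathbf 1^\top M\mathbf 1=1$.

Write $m_i=x_i+y_i$ and $f_i=x_i/m_i$, with $f_i=0$ if $m_i=0$. Then
$$M_{ij}=m_im_j|f_i-f_j|=m_im_j\int_0^1\big(\mathbf 1\{f_i>s\}-\mathbf 1\{f_j>s\}\big)^2ds.$$
Whenever $\sum_iv_im_i=0$, it follows that
$$v^\top Mv=-2\int_0^1\Big(\sum_iv_im_i\mathbf 1\{f_i>s\}\Big)^2ds\le0.$$
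Thus $M$ is not positive definite on any plane. Applying this to the span of $\mathbf 1$ and an arbitrary $v$ gives $v^\top Mv\le(\mathbf 1^\top Mv)^2$. (This is a form of Minkowski's mixed-area inequality.)

Let $\mu=M\mathbf 1$, which is a probability vector, and let $\Sigma=\mu\mu^\top-M$. We have just shown that $\Sigma\succeq0$. Also $\Sigma\mathbf 1=0$ and $\Sigma_{ii}=\mu_i^2$.

Take a centered Gaussian vector $g$ with covariance $\frac\pi2\Sigma$. Then $\mathbf 1^\top g=0$ almost surely, and $\mathbb E|v^\top g|=\sqrt{v^\top\Sigma v}$ for all $v$. Hence
$$\sum_o\sqrt{d_o^\top\Sigma d_o}=\mathbb E\|\mathbb O_ag\|_1\ge\gamma\,\mathbb E\|g\|_1=\gamma\sum_i\mu_i=\gamma.$$

The planar vectors $\big(\sqrt{d_o^\top Md_o},\sqrt{d_o^\top\Sigma d_o}\big)$ have lengths $\mu^\top d_o$, which add up to $1$. Their sum thus has length at most $1$ and second coordinate at least $\gamma$. Its first coordinate is at most $\sqrt{1-\gamma^2}$. ∎

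For beliefs, $2\,\mathrm{TV}(b,b')\le\Phi(b,b')^2\le2$. The left inequality holds because $b_i-b'_i=\sum_j(b_ib'_j-b_jb'_i)$.

Fix a deterministic policy. Let $P,P'$ be the laws of the history from the initial beliefs $b,b'$, and let $b_h,b'_h$ be the corresponding posteriors. Iterating Lemma E.1 on the unnormalized beliefs $P(h)b_h$ and $P'(h)b'_h$ gives
$$\sum_{|h|=\tau}\sqrt{P(h)P'(h)\,\mathrm{TV}(b_h,b'_h)}\le e^{-\gamma^2\tau/2}.\tag{18}$$

**Lemma E.2 (Log-Lipschitz Values).** *Let Assumption 2 hold. Suppose that $|V_m(b)-m\rho|\le H$ for all $b$ and all $m\le m_0$, where $H\ge1$ and $\rho\in[0,1]$. If $m\le m_0$ and $\mathrm{TV}(b,b')\le\eta\le1$, then*
$$|V_m(b)-V_m(b')|\le150\,\Lambda\,\eta\log(e/\eta).$$

*Proof.* Let $U_m=V_m-m\rho$. Let $\omega(\eta)$ be the supremum of $U_m(b)-U_m(b')$ over $m\le m_0$ and $\mathrm{TV}(b,b')\le\eta$. The value of each policy is linear in the belief with coefficients in $[0,m_0]$. So $\omega(\eta)\le m_0\eta$, which tends to $0$ with $\eta$.

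Fix such $m,b,b'$ and a deterministic policy that is optimal for $(m,b)$. Define $P$ and $P'$ as above. Set
$$l=\log(e/\eta),\qquad\tau=\lceil4l/\gamma^2\rceil\le5l/\gamma^2,\qquad X_t=\sum_{i\le t}(r(o_i)-\rho).$$

*Step 1: the centered reward stays small under $P$.* Let $u_t=U_{m-t}(b_{h_t})$, where $h_t$ is the history of length $t$. Let $\Delta=r(o_{t+1})-\rho$. By optimality, $\mathbb E[\Delta+u_{t+1}\mid h_t]=u_t$.

Take $\lambda=\pm1/(2\Lambda)$, so that $|\lambda u_t|\le1/2$. Since $e^{\lambda\Delta}\le1+\lambda\Delta+\lambda^2$,
$$\mathbb E\big[e^{\lambda\Delta}(1+\lambda u_{t+1})\mid h_t\big]\le1+\lambda u_t+\lambda^2\big(H+\tfrac32\big)\le(1+\lambda u_t)\,e^{5H\lambda^2}.$$
So $e^{\lambda X_t-5H\lambda^2t}(1+\lambda u_t)$ is a nonnegative supermartingale that starts at most at $3/2$.

We have $H\lambda^2\le\gamma^2/4$, and hence $5H\lambda^2\tau\le7l$. If $\lambda X_t\ge8l$ for some $t\le\tau$, the supermartingale reaches $e^l/2$. Ville's inequality for both signs of $\lambda$ gives
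$$P\Big(\max_{t\le\min\{\tau,m\}}|X_t|\ge16\Lambda l\Big)\le6e^{-l}\le3\eta.\tag{19}$$

*Step 2: a recursion for $\omega$.* Stop at time $\min\{\tau,m\}$, or earlier as soon as $|X_t|\ge16\Lambda l$. Let $h$ range over the stopped histories. From $b'$, one may follow the fixed policy until it stops and act optimally afterwards. Therefore
$$U_m(b)=\sum_hP(h)\big[X(h)+U_{m-|h|}(b_h)\big],\qquad U_m(b')\ge\sum_hP'(h)\big[X(h)+U_{m-|h|}(b'_h)\big].$$
Each bracket has absolute value at most $16\Lambda l+1+H$. The measure $Q=\min\{P,P'\}$ has mass at least $1-\eta$. Hence
$$U_m(b)-U_m(b')\le2\eta(16\Lambda l+1+H)+\sum_hQ(h)\big[U_{m-|h|}(b_h)-U_{m-|h|}(b'_h)\big].$$

We split the last sum into four groups.

- Histories of length $m$ contribute $0$.
- Other histories with $|X(h)|\ge16\Lambda l$ contribute at most $6H\eta$, by (19).
- The remaining histories have length $\tau$. Those with $\mathrm{TV}(b_h,b'_h)\le\eta/2$ contribute at most $\omega(\eta/2)$.
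- By (18), the rest have $Q$-mass at most $e^{-2l}\sqrt{2/\eta}\le\eta$. They contribute at most $2H\eta$.

Altogether, $\omega(\eta)\le\omega(\eta/2)+44\,\Lambda\eta\log(e/\eta)$. Iterating and using $\omega(0^+)=0$ gives
$$\omega(\eta)\le44\,\Lambda\eta\sum_{j\ge0}2^{-j}(l+j\log2)\le150\,\Lambda\eta\,l.\qquad∎$$

## F Miscellanea of Useful Results

The first result is the standard analysis of Bayesian mixture prediction; see, for example, Foster et al. (2021). Zhang et al. (2026) prove a similar two-step bound for models of high likelihood.

**Lemma F.1.** *For any deterministic agent, with probability at least $1-2\delta$, we have $\sum_{t\in\mathcal I}\|q_t-\widehat q_t\|_1^2\le\beta$.*

*Proof.* Given a probability vector $v\in\mathbb R^k$, round each $(1-\frac1{2T})v_i$ up to a multiple of $1/(2kT)$. The rounded entries sum to at most $1$, and we add the missing mass to any coordinate.

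Applying this to the true model gives a member of $\mathcal N$. It assigns to each trajectory of states and observations at least $(1-\frac1{2T})^{2T}\ge1/4$ times its true probability. So the mixture law $\widehat P$ and the true law $P$ of $o_{1:T}$ satisfy $\widehat P\ge P/(4|\mathcal N|)$.

Partition the steps into consecutive intervals. Let $Q_j$ and $\widehat Q_j$ be the conditional laws of the observations in interval $j$ under $P$ and $\widehat P$. We have $\sum\sqrt{Q_j\widehat Q_j}\le\exp(-\|Q_j-\widehat Q_j\|_1^2/8)$. Iterated conditioning then gives
$$\mathbb E\Big[\sqrt{\widehat P/P}\;\exp\Big(\tfrac18\sum_j\|Q_j-\widehat Q_j\|_1^2\Big)\Big]\le1.$$
By Markov's inequality, with probability at least $1-\delta$,
$$\sum_j\|Q_j-\widehat Q_j\|_1^2\le4\log(4|\mathcal N|)+8\log(1/\delta).$$
Apply this to the partitions $\{1,2\},\{3,4\},\dots$ and $\{1\},\{2,3\},\dots$, and add the two bounds. ∎

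**Lemma F.2 (Abbasi-Yadkori, Pál, and Szepesvári 2011, Theorem 1, specialized).** *Let $D_t$ be martingale differences with $|D_t|\le R$. Let $z_t\in\mathbb R^S$ be predictable with $\|z_t\|_2\le1$, and let $G_m=I+\sum_{t\le m}z_tz_t^\top$. With probability at least $1-\delta$, for all $m\le T$,*
$$\Big\|\sum_{t\le m}D_tz_t\Big\|^2_{G_m^{-1}}\le R^2\big(S\log(1+T)+2\log(1/\delta)\big).$$

The last result is the usual elliptical potential argument, with updates only between episodes.

**Lemma F.3.** *Let $\phi_1,\dots,\phi_T\in\mathbb R^{d'}$ have norm at most $R$, and let $G_k=I+\sum_{t:k(t)<k}\phi_t\phi_t^\top$. Call episode $k$ bad if $\det G_{k+1}>2\det G_k$. At most $d'\log_2(1+TR^2)$ episodes are bad, and*
$$\sum_{t:\,k(t)\text{ not bad}}\|\phi_t\|^2_{G_{k(t)}^{-1}}\le2d'\log(1+TR^2).$$

*Proof.* The determinants increase from $1$ to at most $(1+TR^2)^{d'}$, which bounds the number of bad episodes.

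In any other episode, the matrix $X=G_k^{-1/2}(G_{k+1}-G_k)G_k^{-1/2}\succeq0$ has $\det(I+X)\le2$. Its eigenvalues therefore lie in $[0,1]$. The episode contributes
$$\operatorname{tr}X\le2\log\det(I+X)=2\log\frac{\det G_{k+1}}{\det G_k}.$$
These logarithms are nonnegative for every episode, and their sum over all episodes telescopes. ∎
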